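# Sharp Stability Bounds for Pairwise Ranking Methods near a Rank-Differentiable Probability Space

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how far the consistency of pairwise ranking methods extends. Lan, Guo, Cheng and Liu proved that differentiable pairwise losses are consistent with the weighted pairwise disagreement loss (WPDL) in a rank-differentiable probability space (RDPS). We allow the distribution of $K$-level ratings to lie at total variation distance $\varepsilon$ from an RDPS. Our RDPS may have any number of classes of tied objects, exchangeable within each class. Scores are unrestricted and unregularized, and we take the worst case over list lengths. For every convex loss $\phi$ in their theorem that meets a mild tail condition, the worst excess WPDL per pair is, up to constants depending only on $\phi$,
$$\inf_{L>0}\big\{\varepsilon|\phi'(-L)|+\min(K,L)/L^3\big\}.$$
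For large $K$, this is $\varepsilon$ for RankNet, $\varepsilon^{2/3}$ for squared-hinge RankSVM, and $1/\log^2(1/\varepsilon)$ for RankBoost. The difference persists when RDPS holds exactly. Given $N$ independent rating vectors of a list of at most $N$ objects, minimizing the RankBoost loss has worst-case expected excess risk of order $\min(K,\log N)/\log^3N$, while the RankNet loss achieves $O(N^{-1/2})$.

## 1 Introduction

In learning to rank, assessors rate the objects of a list on a scale with a few levels, and a learner fits scores by which to sort them. A natural measure of error is WPDL [3], which charges for each pair in the wrong order. In practice one minimizes a convex pairwise surrogate, such as the logistic loss of RankNet, the squared hinge loss of the differentiable form of RankSVM, or the exponential loss of RankBoost.

These surrogates are inconsistent with WPDL in general [3, 5]. Lan et al. [8] showed that all three become consistent in an RDPS, where exchanging the ratings of two objects against their true order never makes the ratings more likely. They also pointed out that the true probability space is hard to know. It therefore matters whether their guarantee survives a small violation of the assumption, and whether it takes effect at a reasonable sample size.

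To answer these questions, we define a *stability modulus*: the largest excess WPDL of a surrogate minimizer over distributions within distance $\varepsilon$ of an RDPS. We determine it up to constant factors for every light-tailed loss covered by [8]. Its orders for the three standard losses are as follows, with $\ell=\log(1/\varepsilon)$. In both columns the list length is unrestricted and tied objects are exchangeable.

| Loss | True order with any number of classes | At most $K$ classes, as in [8] ($K\ge3$) |
|---|---|---|
| Logistic | $\varepsilon$ | $\varepsilon$ |
| Squared hinge | $\min(K^{1/4}\varepsilon^{3/4},\varepsilon^{2/3})$ | $\min(K\varepsilon,\varepsilon^{2/3})$ |
| Exponential | $\min(K,\ell)/\ell^3$ | between $K^{-2}\varepsilon^{1/(K-1)}$ and $\varepsilon^{1/K}$ |

Only the last entry of the last column has a gap.

We then show that sampling alone produces the harmful perturbations. In an exact RDPS with enough objects and levels, the unregularized exponential loss can need $\exp(\Omega(\delta^{-1/2}))$ rating vectors to guarantee excess risk $\delta$. The logistic loss needs $O(\delta^{-2})$. Hence the theorem of [8] cannot be strengthened to a polynomial rate that is uniform in the list length and the number of levels.

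Section 2 sets up the problem. Section 3 proves the upper bounds, the lower bounds and the finite-sample results. Section 4 compares them with earlier work and explains the instability, and Section 5 concludes.

## 2 Preliminaries of Stability

We condition on one list of $m$ objects and allow all score vectors $f\in\mathbb R^m$. The ratings $\mathbf r\in\{0,\dots,K-1\}^m$, with $K\ge2$, have distribution $P$. As in [8], the weight function $D$ is symmetric, is positive on distinct ratings, and satisfies $\max\{D(x,y),D(y,z)\}\le D(x,z)$ for $x<y<z$. We scale it so that $D\le1$ and put
$$a^P_{ij}=E_P\big[D(r_i,r_j)1_{\{r_i>r_j\}}\big].$$

For a non-negative matrix $a$, the *true risk* of $f$ is $m^{-2}\sum_{i\ne j}a_{ij}1_{\{j\text{ is ranked above }i\}}$. Equal scores are ordered by a fixed rule, as in [3]. Let $\mathcal E_a(f)$ be the true risk minus its minimum, and write $\mathcal E_P$ when $a=a^P$. If $|a_{ij}-b_{ij}|\le\eta$ for all $i\ne j$, then $|\mathcal E_a-\mathcal E_b|\le\eta$.

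The *surrogate risk* is
$$R_a(f)=m^{-2}\sum_{i\ne j}a_{ij}\phi(f_i-f_j).$$
Its infimum need not be attained, so we use *minimizing sequences* $(f^t)$, for which $R_a(f^t)\to\inf R_a$.

Throughout, $\phi$ is as in [8, Theorem 5]: convex, non-negative, non-increasing and differentiable, with $\phi'(0)<0$. We normalize it so that $\inf\phi=0$ and $\phi'(0)=-1$, and set
$$g(t)=-\phi'(-t).$$
Then $g$ is continuous and non-decreasing, $g(0)=1$, $g(-\infty)=0$ and $\phi(-L)=\int_{-\infty}^Lg$. Fix $\tau>0$ with $g(-\tau)=1/2$.

We call $\phi$ *light-tailed* if $\int_0^\infty v^2g(-v)\,dv<\infty$. The logistic, squared hinge and exponential losses are light-tailed, with $g(t)=2/(1+e^{-t})$, $(1+t)_+$ and $e^t$ respectively. Constants $c,C>0$, and those implied by $\asymp$, depend only on $\phi$.

Let $\mathbf r^{ij}$ denote the dual ratings of [8], obtained from $\mathbf r$ by exchanging $r_i$ and $r_j$.

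**Definition 1.** *A distribution $P$ belongs to $\mathcal P(K,H)$ if there is a vector $\mathbf r^*$ with at most $H$ distinct entries such that $P(\mathbf r)\ge P(\mathbf r^{ij})$ whenever $r_i^*\ge r_j^*$ and $r_i>r_j$. Objects with equal $r_i^*$ form a class. We allow $H=\infty$.*

Thus $\mathcal P(K,K)$ is the RDPS assumption with tied objects required to be exchangeable. We add this requirement because the argument of [8] orders only the pairs with $r_i^*>r_j^*$. That argument does not use $H\le K$. Larger $H$ covers, for example, independent binary ratings with many different success probabilities.

**Definition 2.** *The stability modulus $\omega(\varepsilon,K,H)$ is the supremum of $\limsup_t\mathcal E_Q(f^t)$ over all $m$ and $D$, all $Q$ within total variation distance $\varepsilon$ of a member of $\mathcal P(K,H)$, and all minimizing sequences of $R_{a^Q}$.*

We call $a_{ij}g(f_j-f_i)$ the *flow* on the edge $i\to j$. The net outflow at $i$ is
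$$e_i^a(f)=\sum_{k\ne i}\big[a_{ik}g(f_k-f_i)-a_{ki}g(f_i-f_k)\big]=-m^2\frac{\partial R_a}{\partial f_i}.$$
At a minimizer, inflow equals outflow at each object, and hence for each set of objects. Finally, put
$$q_K(L)=\min(K,L)/L^3 .$$

## 3 Main Results

### 3.1 Upper Bounds

Number the objects so that $\mathbf r^*$ is non-increasing, and write $d_{ij}=a_{ij}-a_{ji}$.

**Definition 3.** *A non-negative matrix $a$ is monotone if*
$$a_{ik}\ge a_{jk},\qquad a_{ki}\le a_{kj},\qquad d_{ij}\ge0\qquad(i<j,\ k\notin\{i,j\}).$$
*It is $K$-monotone if, in addition, its entries are at most $1$ and there are numbers $K\ge\sigma_1\ge\dots\ge\sigma_m\ge0$ with $d_{ij}\le\sigma_i-\sigma_j$ for $i<j$.*

**Lemma 1.** *If $P\in\mathcal P(K,H)$ and $\varepsilon\ge0$, the matrix $(a^P_{ij}-\varepsilon)_+$ is $K$-monotone and invariant under permutations within classes.*

*Proof.* Let $i<j$. Suppose that $\psi(\mathbf r^{ij})=-\psi(\mathbf r)$ and that $\psi\ge0$ when $r_i>r_j$. Pairing each rating vector with its dual gives $E_P\psi\ge0$.

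The function $w(x,y)=D(x,y)1_{\{x>y\}}$ is non-decreasing in $x$ and non-increasing in $y$. We may therefore take $\psi$ to be $w(r_i,r_k)-w(r_j,r_k)$, or $w(r_k,r_j)-w(r_k,r_i)$, or $\psi_0=w(r_i,r_j)-w(r_j,r_i)$, or $r_i-r_j-\psi_0$. This shows that $a^P$ is $K$-monotone with $\sigma_i=E_Pr_i$. Invariance follows from exchangeability. Both properties are preserved by the non-decreasing 1-Lipschitz map $x\mapsto(x-\varepsilon)_+$. $\square$

For monotone $a$, the order $1,\dots,m$ is optimal, so
$$\mathcal E_a(f)\le W_a(f):=m^{-2}\sum_{i<j:\ f_i\le f_j}d_{ij}.$$
We first bound $W_a$ by the gradient of the surrogate risk, with a universal constant.

**Lemma 2.** *If $a$ is monotone, then $W_a(f)\le16m^{-2}\sum_i|e_i^a(f)|$ for every $f$.*

*Proof.* Write $e_i=e_i^a(f)$. If $i<j$ and $f_i\le f_j$, then
$$e_i-e_j\ge2d_{ij}+\sum_{k\ne i,j}\Big(\big[a_{ik}g(f_k-f_i)-a_{jk}g(f_k-f_j)\big]+\big[a_{kj}g(f_j-f_k)-a_{ki}g(f_i-f_k)\big]\Big),\tag{1}$$
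and every square bracket is non-negative.

Fix $i$ and suppose that $J=\{k>i: f_k\ge f_i,\ |e_k|\le|e_i|\}$ is non-empty. Choose $j\in J$ with the largest score. Let $J_1=\{k\in J:f_k<f_j-\tau\}$ and $J_2=J\setminus J_1$.

For $k\in J_1$, the first bracket of (1) is at least $a_{ik}-a_{jk}/2\ge d_{ik}/2$. Hence
$$\sum_{k\in J_1}d_{ik}\le2(e_i-e_j)\le4|e_i|.$$

Next apply (1) to the pair $(i,l)$, where $l$ is the largest index in $J_2$. For $k\in J_2\setminus\{l\}$ we have $i<k<l$, $f_k\ge f_i$ and $f_l-f_k\ge-\tau$. The two brackets for $k$ therefore sum to at least
$$(a_{ik}-a_{lk})g(f_k-f_i)+(a_{kl}-a_{ki})g(f_l-f_k)\ge\tfrac12(d_{ik}+d_{kl})\ge\tfrac12d_{ik}.$$
Together with the term $2d_{il}$, this gives $\sum_{k\in J_2}d_{ik}\le4|e_i|$.

Summing over $i$, the pairs $i<k$ with $f_i\le f_k$ and $|e_k|\le|e_i|$ have total weight at most $8\sum_i|e_i|$. For the remaining pairs, transpose $a$, negate $f$ and reverse the numbering. This preserves monotonicity and negates each $e_i$, so the same bound applies. $\square$

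The second step measures the cost of confining the scores to a bounded range. Let
$$A(L)=\min_{u\in[0,L]^m}R_a(u)-\inf R_a .$$

**Lemma 3.** *Let $a$ be a matrix from Lemma 1 and let $L>0$.*

*(a) If $\phi$ is light-tailed, then $A(L)\le CLq_K(L)$.*

*(b) If $2\le H<\infty$, then $A(L)\le\phi(L/(H-1))$.*

*Proof.* We begin with the exchange argument of [8, Theorem 4]. If $i<j$ and $u_i<u_j$, exchanging these two scores changes $m^2R_a$ by
$$\begin{aligned}&d_{ij}[\phi(u_j-u_i)-\phi(u_i-u_j)]+\sum_{k\ne i,j}(a_{ik}-a_{jk})[\phi(u_j-u_k)-\phi(u_i-u_k)]\\&\qquad+\sum_{k\ne i,j}(a_{kj}-a_{ki})[\phi(u_k-u_i)-\phi(u_k-u_j)]\le0.\end{aligned}$$
Thus sorting the scores never increases the risk.

(a) Let $u_1\ge\dots\ge u_m$ minimize $R_a$ on $[0,L]^m$. Then $e_i^a(u)$ is zero if $0<u_i<L$, non-negative if $u_i=L$, and non-positive if $u_i=0$. Put $\lambda=m^{-2}\sum_{u_i=L}e_i^a(u)$. Convexity gives $R_a(v)\ge R_a(u)-L\lambda$ for all $v\in[0,2L]^m$, so
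$$A(L)-A(2L)\le L\lambda.\tag{2}$$
For any $t\in(0,L)$, summing $e_i^a(u)$ over the objects with $u_i>t$ gives
$$m^2\lambda=\sum_{u_i>t\ge u_j}\big[a_{ij}g(u_j-u_i)-a_{ji}g(u_i-u_j)\big]\le\sum_{u_i>t\ge u_j}d_{ij}\,g(u_j-u_i).\tag{3}$$

To choose $t$, consider the measures
$$\mu=\frac1m\sum_i\delta_{u_i},\qquad\nu=\sum_{i<m}(\sigma_i-\sigma_{i+1})\delta_{u_i},$$
whose masses are $1$ and at most $K$. We use the Hardy–Littlewood maximal inequality: for a finite measure $\mu$ on $\mathbb R$, the union of the intervals $I$ with $\mu(I)>\alpha|I|$ has length at most $3\mu(\mathbb R)/\alpha$. Since $3L/7+3L/7<L$, some $t\in(0,L)$ satisfies
$$\mu(I)\le7|I|/L,\qquad\nu(I)\le7K|I|/L\qquad\text{for all intervals }I\ni t.$$
For this $t$, at most $m^2(7v/L)^2$ pairs in (3) have $u_i-u_j\le v$. Each such pair has
$$d_{ij}\le\min\{1,\nu([u_j,u_i])\}\le\min(1,7Kv/L).$$

Let $V\ge0$ be a random variable with $\Pr(V\ge v)=g(-v)$. The tail condition says that $EV^3<\infty$. Substituting $g(u_j-u_i)=\Pr(V\ge u_i-u_j)$ in (3), we get
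$$\lambda\le E\big[(7V/L)^2\min(1,7KV/L)\big]\le Cq_K(L).$$
Now sum (2) over $L,2L,4L,\dots$, using $A(\infty)=0$ and $q_K(2^kL)\le4^{-k}q_K(L)$.

(b) Take any score vector, sort it, and average it within each class. By convexity and invariance, the risk does not increase. Then shorten to $L/(H-1)$ every larger gap between consecutive classes. The result has range at most $L$. For $i<j$, the term weighted by $a_{ji}$ does not increase, and the term weighted by $a_{ij}$ increases by at most $\phi(L/(H-1))$. $\square$

The next lemma reduces minimizing sequences to exact minimizers.

**Lemma 4.** *Let $a$ be monotone, let $b\ge0$, let $(f^t)$ be a minimizing sequence of $R_b$, and let $\delta>0$. By raising some zero entries of $b$ by at most $\delta$, one obtains a matrix $b'$ such that $R_{b'}$ has a minimizer $f$ with $W_a(f)\ge\limsup_tW_a(f^t)$.*

*Proof.* Pass to a subsequence that attains the upper limit and along which every difference $f_i^t-f_j^t$ converges in $[-\infty,\infty]$. Objects with finite limiting differences form clusters, and the clusters are linearly ordered.

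If $i$ is in a higher cluster than $j$, then $b_{ji}=0$ because $\phi(-\infty)=\infty$. Also $\phi(f_i^t-f_j^t)\to0$. Thus the terms between clusters vanish as the clusters separate, whatever the scores inside them. It follows that the limiting differences minimize the risk inside each cluster.

Define $f$ by keeping these differences and placing the clusters far apart in the same order. For $i$ in a higher cluster than $j$, set $b'_{ji}=b_{ij}g(f_j-f_i)/g(f_i-f_j)$. This is at most $\delta$ if the separation is large enough. The flows between clusters now cancel pair by pair, so $f$ is a stationary point of the convex function $R_{b'}$. Finally, $f_i>f_j$ implies $f_i^t>f_j^t$ for large $t$. $\square$

**Theorem 1.** *Let $P\in\mathcal P(K,H)$ and $\varepsilon>0$. Let $b\ge0$ satisfy $|b_{ij}-a_{ij}^P|\le\varepsilon$ for all $i\ne j$, and let $A$ refer to $a=(a^P-\varepsilon)_+$. For a minimizing sequence of $R_b$, put $\mathcal E=\limsup_t\max\{\mathcal E_b(f^t),\mathcal E_P(f^t)\}$. Then, for all $L,M>0$,*
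$$\mathcal E\le2\varepsilon+64\varepsilon g(L+M)+\frac{32}{M}\big[A(L)+2\varepsilon\phi(-L)\big].\tag{4}$$
*If $\phi$ is light-tailed, then for all $L>0$,*
$$\mathcal E\le C\big[\varepsilon g(L)+q_K(L)\big].\tag{5}$$

*Proof.* We have $a\le b\le a+2\varepsilon$, and both excess risks are at most $W_a+2\varepsilon$. By Lemma 4 with $\delta=2\varepsilon$, it suffices to bound $W_a(f)$ when $f$ minimizes $R_{a+\beta}$ for some matrix $\beta$ with entries in $[0,2\varepsilon]$.

Write $x_{ij}=f_j-f_i$. Since $e^a(f)=-e^\beta(f)$, Lemma 2 gives
$$W_a(f)\le32m^{-2}\sum_{i\ne j}\beta_{ij}g(x_{ij}).\tag{6}$$
The pairs with $x_{ij}\le L+M$ contribute at most $64\varepsilon g(L+M)$.

For the other pairs, let $u$ minimize $R_a$ on $[0,L]^m$. Convexity and stationarity give
$$\begin{aligned}A(L)&\ge R_a(u)-R_a(f)\ge\langle\nabla R_a(f),u-f\rangle=\langle\nabla R_\beta(f),f-u\rangle\\&=m^{-2}\sum_{i\ne j}\beta_{ij}g(x_{ij})(x_{ij}-u_j+u_i)\ge m^{-2}\sum_{i\ne j}\beta_{ij}g(x_{ij})(x_{ij}-L).\end{aligned}$$
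For $x\le L$ we have $g(x)(L-x)\le\int_x^Lg\le\phi(-L)$. Consequently
$$Mm^{-2}\sum_{x_{ij}>L+M}\beta_{ij}g(x_{ij})\le A(L)+2\varepsilon\phi(-L),$$
which proves (4).

For $L\ge1$, apply (4) with both parameters equal to $L/2$. Then (5) follows from Lemma 3(a), $g(L)\ge1$ and $\phi(-L/2)\le\phi(0)+Lg(L)/2$. For $L<1$ it is immediate, since $q_K(L)>1\ge W_a$. $\square$

### 3.2 Lower Bounds

Take $D\equiv1$ and integers $n,s\ge1$. Form groups $G_0,\dots,G_{n+1}$, where $G_z$ has size $n_z=s$ for $z\in\{0,1,n+1\}$ and $n_z=1$ otherwise. Call the $n$ pairs $(z,z+1)$ with $1\le z\le n$ *links*, and put
$$\kappa=\frac{\min(K-1,n)}{2n},\qquad\text{so that}\qquad\frac1{2n}\le\kappa\le\frac12,\qquad\frac\kappa{n^2}\ge\frac{q_K(n)}4 .$$

We use three distributions of ratings.

- $S$ chooses $\min(K-1,n)$ distinct links uniformly at random. An object of $G_y$ is rated by the number of chosen links $(z,z+1)$ with $z\ge y$. Each link is chosen with probability $2\kappa$, and $G_0$ always ties with $G_1$.
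- $T$ rates $G_0$ as $1$ and all other objects as $0$.
- $B$ rates $G_0$ as $0$ and all other objects as $1$.

Under $S$ and $T$, ratings are constant on groups and non-increasing along them. Hence every mixture of $S$, $T$ and an exchangeable distribution lies in $\mathcal P(K,n+2)$.

The next lemma shows that a small amount of noise puts $G_1$ above $G_0$.

**Lemma 5.** *Let $\varepsilon,\theta>0$ and $\Delta\ge0$ satisfy*
$$8\theta\le\min\{\varepsilon g(n\Delta),\ \kappa g(-\Delta)/s^2\}.$$
*Let $Z\subseteq\{0,\dots,n\}$ contain $0$ but not $1$, and assume that $Z=\{0\}$ or that $\phi$ is exponential. For $i\in G_y$ and $j\in G_z$, let $b_{ij}=p_{yz}+\varepsilon1_{\{y\notin Z,\,z\in Z\}}$, where*
$$p_{yz}=0\ \ (y\ge z),\quad p_{yz}\ge\kappa\ \ (1\le y<z),\quad0<p_{01}\le\varepsilon+\theta,\quad0\le p_{0z}\le2p_{1z}\ \ (z\ge2).$$
*Then some minimizer of $R_b$ scores all of $G_1$ strictly above all of $G_0$. If $\phi(x)+\phi(-x)$ is strictly convex, as it is for the three standard losses, then every minimizing sequence eventually does so.*

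*Proof.* The edges of positive weight contain the cycle $G_0\to G_1\to\dots\to G_{n+1}\to G_0$. The sublevel sets of $R_b$ are therefore compact up to translation, and a minimizer exists. By averaging, we may take it to have a constant value $f_z$ on each $G_z$.

Put $\gamma_{yz}=g(f_z-f_y)$. Suppose for a contradiction that $f_0\ge f_1$. Then $\gamma_{01}\le1\le\gamma_{10}$ and $\gamma_{0z}\le\gamma_{1z}$.

An object of $G_1$ receives flow only from $G_0$, and receives at most $s(\varepsilon+\theta)$. It sends at least $s\varepsilon+X$, where $X=\sum_{z\ge2}n_zp_{1z}\gamma_{1z}$. Hence
$$X\le s\theta,\qquad\sum_{z\ge2}n_z\gamma_{1z}\le s\theta/\kappa<1.\tag{7}$$

An object of $G_0$ sends at most $s(\varepsilon+\theta)+2X$. It receives at least $s\varepsilon+Y$, where $Y=\varepsilon\sum_{y\ge2,\,y\notin Z}n_y\gamma_{y0}$. Hence
$$Y\le3s\theta.\tag{8}$$

Consider the total flow that the groups $G_y$ with $y\ge2$ send through the $\varepsilon$-terms of $b$. If $Z=\{0\}$, it equals $sY$. For the exponential loss, an object of $G_z$ with $z\in Z\setminus\{0\}$ receives $Ye^{f_z-f_0}\le Y\gamma_{1z}$ of this flow, so (7) bounds the total by $(s+1)Y$. In both cases the total is at most $6s^2\theta$.

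For $1\le z\le n$, all flow leaving $G_{z+1}\cup\dots\cup G_{n+1}$ is of this kind, while the flow entering that set is at least $\kappa\gamma_{z,z+1}$. Thus
$$\gamma_{z,z+1}\le6s^2\theta/\kappa<g(-\Delta),$$
which forces $f_z-f_{z+1}>\Delta$. Adding over the links gives $f_0-f_{n+1}\ge n\Delta$. But then $Y\ge s\varepsilon g(n\Delta)\ge8s\theta$, contradicting (8).

For the last assertion, let $i\in G_0$ and $j\in G_1$. Both $b_{ij}$ and $b_{ji}$ are positive, so their combined contribution is strictly convex in $f_i-f_j$. This difference is then the same at all minimizers, and by compactness every minimizing sequence approaches it. $\square$

**Theorem 2.** *Let $n\ge1$, $H\ge n+2$, $\Delta\ge0$ and $0<\varepsilon\le\kappa/4$. Then*
$$\omega(\varepsilon,K,H)\ge\frac1{128}\min\Big\{\varepsilon g(n\Delta),\ \frac{\kappa g(-\Delta)}{n^2}\Big\}.$$

*Proof.* Take $s=n$, so that $m=4n-1$. Let $8\theta$ be the minimum above, which we may assume is positive, and define
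$$Q=\varepsilon B+(\varepsilon+\theta)T+(1-2\varepsilon-\theta)S.$$
Removing the component $B$ shows that $Q$ is within $\varepsilon$ of $\mathcal P(K,H)$.

Since $\varepsilon\le\kappa/4$ and $\theta\le\kappa/8$, the weight of $S$ exceeds $1/2$. So $b=a^Q$ has the form required by Lemma 5, with $Z=\{0\}$, $p_{01}=\varepsilon+\theta$ and $p_{0z}=p_{1z}+\varepsilon+\theta\le2p_{1z}$.

Whenever $i$ is in an earlier group than $j$, we have $b_{ij}\ge b_{ji}$. On $G_0\times G_1$ the difference equals $\theta$. The minimizer from Lemma 5 therefore has $\mathcal E_Q\ge n^2\theta/m^2\ge\theta/16$. $\square$

### 3.3 The Stability Modulus

We can now match the two bounds. Put
$$\Psi(\varepsilon,K)=\inf_{L>0}\{\varepsilon g(L)+q_K(L)\},$$
and let $n^*$ be the least integer $n\ge1$ with $\varepsilon g(n\tau)\ge q_K(n)$. Note that $n^*\le\lceil\varepsilon^{-1/2}\rceil$.

**Theorem 3.** *Let $\phi$ be light-tailed, $K\ge2$, $0<\varepsilon\le1/100$ and $H\ge n^*+2$. Then*
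$$c\,\Psi(\varepsilon,K)\le\omega(\varepsilon,K,H)\le C\,\Psi(\varepsilon,K).$$
*The upper bound holds for every $H$, and the lower bound does not need the tail condition. Moreover, with or without the tail condition, $\omega(\varepsilon,K,\infty)=O(\varepsilon)$ as $\varepsilon\to0$ if and only if $\phi$ is Lipschitz.*

*Proof.* If $P$ and $Q$ are within total variation distance $\varepsilon$, then $|a^P_{ij}-a^Q_{ij}|\le\varepsilon$. The upper bound is therefore (5).

For the lower bound, take $n=n^*$ and $\Delta=\tau$. If $n\le11$, then $\varepsilon\le1/88\le\kappa/4$. If $n\ge12$, the minimality of $n$ gives
$$\varepsilon<q_K(n-1)\le8q_K(n)\le32\kappa/n^2\le\kappa/4.$$
So Theorem 2 applies and yields $\omega\ge q_K(n)/1024$. For $n\ge2$, the choice $L=(n-1)\tau$ gives
$$\Psi\le q_K(n-1)+q_K((n-1)\tau)\le Cq_K(n).$$
For $n=1$, we have $\Psi\le g(1)+1$ and $q_K(1)=1$. This proves the lower bound.

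Finally, $\phi$ is Lipschitz exactly when $g$ is bounded. In that case, letting $M\to\infty$ in (4) gives $\omega=O(\varepsilon)$. Conversely, $\Psi\ge\min\{\varepsilon g(L),q_K(L)\}$ for each fixed $L$, so $\Psi/\varepsilon\to\infty$ when $g$ is unbounded. $\square$

Evaluating $\Psi$ gives the middle column of the table. For the logistic loss, $\varepsilon\le\Psi\le2\varepsilon$. For the squared hinge loss, one balances $\varepsilon L$ against $K/L^3$ or $1/L^2$. For the exponential loss, $L=\ell/2$ gives $\Psi\le Cq_K(\ell)$, while $\Psi\ge\min\{1,q_K(\ell)\}=q_K(\ell)$.

We next consider $H=K$, the setting of [8].

**Theorem 4.** *Let $0<\varepsilon\le1/100$ and $K\ge3$, and write $\omega=\omega(\varepsilon,K,K)$.*

*(a) If $\phi$ is light-tailed and $K\ge\varepsilon^{-1/2}+3$, then $\omega\asymp\inf_{L>0}\{\varepsilon g(L)+L^{-2}\}$.*

*(b) For the logistic loss, $\omega\asymp\varepsilon$.*

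*(c) For the squared hinge loss, $\omega\asymp\min(K\varepsilon,\varepsilon^{2/3})$.*

*(d) For the exponential loss, $\varepsilon^{1/(K-1)}/(256K^2)\le\omega\le C\varepsilon^{1/K}$.*

*Proof.* (a) Theorem 3 applies because $K\ge n^*+2$. We have $q_K(L)=L^{-2}$ for $L\le K$, and $q_K(L)\le L^{-2}\le\varepsilon g(L)$ for $L>K$.

In the other parts we use Theorem 2 with $n\le K-2$, so that $\kappa=1/2$.

(b) Take $n=1$ and $\Delta=0$ for the lower bound. The upper bound is in Theorem 3.

(c) With $n=\min(K-2,\lfloor\varepsilon^{-1/3}\rfloor)$ and $\Delta=1/2$, we get $\omega\ge\varepsilon n/512$. Theorem 3 gives $\omega\le C\varepsilon^{2/3}$. Lemma 3(b) gives $A(K-1)=0$, so (4) with $L=M=K-1$ gives $\omega\le CK\varepsilon$.

(d) Take $n=K-2$ and $e^{-\Delta}=\varepsilon^{1/(K-1)}$ for the lower bound. By Lemma 3(b) and (4) with $M=1$, we have $\omega\le C(\varepsilon e^L+e^{-L/(K-1)})$. Choose $L$ to make both terms equal to $\varepsilon^{1/K}$. $\square$

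### 3.4 Rates of Convergence in an Exact RDPS

We now assume RDPS exactly. Draw $N$ independent rating vectors from $P$, and let $b$ be the matrix of their empirical distribution. Let $\rho_N(P)$ be the expected value of the largest $\limsup_t\mathcal E_P(f^t)$ over minimizing sequences of $R_b$.

**Theorem 5.** *There are absolute constants $c,C,N_0$ such that the following hold for $N\ge N_0$ and $K\ge2$.*

*(a) For the exponential loss,*
$$c\,\frac{\min(K,\log N)}{\log^3N}\ \le\ \sup_{m\le N,\ D,\ P\in\mathcal P(K,\infty)}\rho_N(P)\ \le\ C\,\frac{\min(K,\log N)}{\log^3N}.$$
*The lower bound uses at most $\log N+2$ objects.*

*(b) If $3\le K\le\log N+2$, there is an RDPS with $K$ objects, $K$ levels and no ties in $\mathbf r^*$ on which the exponential loss has $\rho_N(P)\ge cK^{-2}N^{-1/(K-1)}$.*

*(c) For the logistic loss, $\rho_N(P)\le32/\sqrt N$ for all $m$, $D$ and $P\in\mathcal P(K,\infty)$.*

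*The lower bounds hold however the minimizing sequence is chosen.*

*Proof.* For the lower bounds, take $s=1$ and $1\le n\le\log N$ in Section 3.2. Set
$$\varepsilon=\frac1N,\qquad\Delta=\frac{\log N}{n+1},\qquad\theta=\frac{\kappa e^{-\Delta}}8.$$
These satisfy the inequality in Lemma 5, because $\varepsilon e^{n\Delta}=e^{-\Delta}$. Let $U$ be uniform on $\{0,1\}^{n+2}$, and put
$$P=\frac1NU+\frac\theta2T+\Big(1-\frac1N-\frac\theta2\Big)S.$$
Then $P\in\mathcal P(K,n+2)$. For each pair of objects, $S$ or $T$ makes at least one inequality of Definition 1 strict, so no objects are tied.

With probability at least $1/(8e)$, exactly one observation comes from $U$, and it rates $G_0,G_1,G_{n+1}$ as $0,1,1$. Condition on this event, and let $Z$ index the groups that this observation rates $0$. We need two further events.

- The number of observations from $T$ is binomial with mean $\theta N/2$, and $\theta N\ge\sqrt N/(16\log N)$. By Chebyshev's inequality, it lies in $(0,\theta N)$ except with probability at most $2/(\theta N)$.
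- The number of observations choosing a given link is binomial with mean $2\kappa(N-1-\theta N/2)\in[3\kappa N/2,\,2\kappa N]$. By Chebyshev's inequality, all $n$ counts are at least $\kappa N$ except with probability at most $8n/(\kappa N)\le16\log^2N/N$.

For $N\ge N_0$, all these events hold together with probability at least $1/(16e)$. The matrix $b$ then satisfies Lemma 5, with $0<p_{01}\le\theta$ and $p_{0z}=p_{1z}+p_{01}\le2p_{1z}$. Every minimizing sequence eventually ranks $G_1$ above $G_0$, which under $P$ costs at least $\theta/(2(n+2)^2)$. Hence
$$\rho_N(P)\ge c\,q_K(n)\,N^{-1/(n+1)}.$$
Taking $n=\lfloor\log N\rfloor$ gives the lower bound in (a), and $n=K-2$ gives (b).

For the upper bound in (a), put $\varepsilon=\sqrt{2\log N/N}$. Since $m\le N$, Hoeffding's inequality shows that all entries of $b$ are within $\varepsilon$ of those of $a^P$, except with probability at most $2/N^2$. Apply (5) with $L=\frac14\log N$. Both $\varepsilon e^L$ and $2/N^2$ are $O(\log^{-3}N)$, and $q_K(L)\le64q_K(\log N)$.

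For (c), take $a=a^P$, and let $b'$ and $f$ be given by Lemma 4. Since $g\le2$ and $e^a(f)=e^{a-b'}(f)$, Lemma 2 gives $W_a(f)\le64m^{-2}\sum_{i\ne j}|a_{ij}-b'_{ij}|$. Let $\delta\to0$ and use $E|a_{ij}-b_{ij}|\le1/(2\sqrt N)$. $\square$

For example, with five objects on a five-level scale, the worst-case rate of the exponential loss is no better than $N^{-1/4}$.

## 4 Discussions

### 4.1 Relationships with Previous Work

**Consistency under RDPS.** The closest work is [8], which treats $\varepsilon=0$ at the population level and does not distinguish among the losses it covers. The pairing of dual ratings in Lemma 1, the exchange step in Lemma 3 and the passage to infinite score differences in Lemma 4 follow that paper. Theorem 5 does not contradict it, since our hard distribution depends on $N$.

**Inconsistency without RDPS.** Duchi et al. [3] proved pairwise losses inconsistent using preference graphs on three objects, and Gao and Zhou [5] did so for binary labels. Our construction builds on their idea that a third object can distort the comparison of two others. Broader impossibility results for convex surrogates appear in [1, 10].

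These results are qualitative. Mixing a fixed counterexample with constant ratings gives a lower bound of order $\varepsilon$, and Theorem 3 shows that this has the wrong order for every non-Lipschitz loss. We know of no earlier matching bounds near RDPS. For $K=2$, our examples satisfy $b_{ij}-b_{ji}=Er_i-Er_j$, so they also meet the low-noise condition of [3]. On such binary ratings, the univariate exponential and logistic losses are consistent [2].

**Robustness to label noise.** Contamination neighborhoods and the benefit of a bounded derivative go back to Huber [7], and the sensitivity of the exponential loss is well known in boosting [4]. Long and Servedio [9] proved that label noise defeats convex potential boosters over a restricted linear class. Haddad [6] studied ranking losses under class-conditional noise. Here the scores are unrestricted, and the instability comes from the coupling of pairs within one list.

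### 4.2 Explanation of the Instability

A chain of reliable preferences pushes the two ends of a list far apart. If they are at distance $L$, a rare contrary observation exerts a force of order $\varepsilon g(L)$. By the proof of Lemma 3, an RDPS can resist compression to range $L$ with a force of order at most $q_K(L)$. The modulus is the value at which the two forces balance, and our construction uses this force to overturn a narrow preference at the top of the list.

This suggests a repair for the exponential loss: add $1$ to every pair weight. Suppose that $b=a^Q$ is entrywise within $\varepsilon$ of $a=a^P$, where $P\in\mathcal P(K,\infty)$, and that $f$ minimizes $R_{b+1}$. The matrix $a+1$ is monotone and has the same differences $d_{ij}$ as $a$. Lemma 2 gives
$$W_a(f)\le32\varepsilon m^{-2}\sum_{i\ne j}e^{f_j-f_i}\le32\varepsilon R_{b+1}(f)\le32\varepsilon R_{b+1}(0)\le64\varepsilon.$$
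Linear stability is thus restored. Our lower bounds concern the unmodified loss minimized to convergence, and they make no claim about early stopping or other regularization.

## 5 Conclusions

We have determined the stability of consistency under RDPS, up to constant factors, for light-tailed pairwise losses when the true order may have sufficiently many classes of exchangeable objects. With any number of classes allowed, the excess risk is linear in the violation exactly for Lipschitz losses. For the exponential loss it decays only polylogarithmically, and so does the worst-case learning curve in an exact RDPS. When the number of classes is limited to a fixed $K$, the stability exponent of that loss lies between $1/K$ and $1/(K-1)$, and its exact value remains open.
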